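\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumption}[thm]{Assumption}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{example}[thm]{Example}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Act}{\mathbb{A}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\Ll}{\mathcal{L}}
\newcommand{\Lall}{\mathcal{L}^{\infty-}}
\newcommand{\Oo}{\mathcal{O}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Mm}{\mathcal{M}}
\newcommand{\Hh}{\mathcal{H}}
\newcommand{\Tt}{\mathcal{T}}
\newcommand{\Uu}{\mathcal{U}}
\newcommand{\Aa}{\mathcal{A}}
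\newcommand{\Rr}{\mathcal{R}}
\newcommand{\D}{\mathrm{d}}
\newcommand{\DF}{\mathrm{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator*{\esssup}{ess\,sup}
\allowdisplaybreaks

\begin{document}
\title{Risk aware minimum principle for value-at-risk and related discontinuous risk functions under local nondegeneracy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a stochastic Pontryagin minimum principle for a class of law invariant risk functions that need not be differentiable, convex, or continuous. The class is defined by a one-sided bound on quantiles. It contains value-at-risk, every monotone and translation invariant risk function that ignores the extreme quantiles, and the sums of these with $\Ll^1$-Lipschitz risk functions. We use a weak formulation with measure valued controls, smooth coefficients, and moments of all orders. The diffusion may be controlled and degenerate. We require that, along the optimal solution and near the horizon, noise acts on the cost whenever the cost is close to a relevant quantile, and that the initial state does not decide on which side of such a quantile the cost falls. The risk adjustment process is then a martingale that may become singular at the terminal time. The adjoint also satisfies an additional identity, which represents a disutility of the total cost as a stochastic integral. For value-at-risk, under the same nondegeneracy, the conditions are sufficient for global optimality when the initial state is deterministic, the drift is affine in the state, the noise is additive and uncontrolled, the costs are convex in the state, and the state and the action enter additively. An example shows that the requirement on the noise cannot be dropped, and we apply the results to a portfolio allocation problem.
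\end{abstract}

\section{Introduction}

This paper concerns the control of a stochastic differential equation
\[
x_t=x_0+\int_0^t b(s,x_s,a_s)\,\D s+\int_0^t\sigma(s,x_s,a_s)\,\D w_s,\qquad t\in[0,T],
\]
when the aim is to minimize $\rho(C)$, where $\rho$ is a law invariant risk function and
\[
C=\int_0^T c(t,x_t,a_t)\,\D t+g(x_T)
\]
is the total cost. Isoh\"at\"al\"a and Haskell \cite{IH} gave a minimum principle for this problem when $\rho$ is Fr\'echet differentiable. It differs from the risk neutral principle in that $c$ and $g$ are weighted by a \emph{risk adjustment process}
\begin{equation}\label{eq:classical}
y'_t=\EE[\DF\rho(C)\mid\Ff_t].
\end{equation}
They also gave a sufficient condition for convex $\rho$, and they singled out differentiability as a key restriction.

Later work replaced the derivative by a subgradient, which is still a random variable. Value-at-risk cannot be treated in this way. It is neither convex nor continuous on $\Ll^p$, $p<\infty$, and its formal derivative in a direction $S$ is $\EE[S\mid C=\VaR(C)]$ \cite{GLS}, an expectation given a null event. The usual means of making sense of this are unavailable, since an optimal control is only known to be adapted and the running cost carries no noise of its own.

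We show that a minimum principle holds nevertheless. The idea is to accompany each perturbation of the control by a change of measure that cancels, path by path, its effect on the cost near the relevant quantiles. What remains is a change of probabilities, and this can be differentiated without any density for $C$.

\paragraph*{Literature review}
The risk neutral theory is presented in \cite{Peng,YZ}, and smooth functions of the law are treated in \cite{BLM}. The closest results to ours are \cite{IH} and its two nonsmooth successors. Bonalli and Bonnet \cite{BB} treat finite coherent risk measures on $\Ll^1$, with expectation constraints and without law invariance. Berry, Bonalli, and Pfeiffer \cite{BBP} extend that principle to convex continuous risk measures and general filtrations. Liang and Xiong \cite{LX} give a principle under smooth probability distortions. Pfeiffer \cite{Pf} shows that, for objectives that are continuous and differentiable along mixtures, an optimal control also minimizes an expected disutility. These results do not cover value-at-risk. Quantile criteria have instead been studied by dynamic programming \cite{BET} and, in portfolio choice, by optimizing directly over quantile functions \cite{HZ}.

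Several of our tools are borrowed. Trading a displacement of the state for a Girsanov drift goes back to Bismut \cite{Bi}, and underlies Krylov's quasiderivatives \cite{Kr} and coupling by change of measure \cite{ATW}. Measuring the regularity of a payoff by the convergence rate of its conditional expectations is the method of fractional smoothness \cite{GG}. For risk neutral problems with uncontrolled nondegenerate noise, the link between the adjoint and the martingale representation of the cost is classical \cite{Ha}. Our generalized derivative is modeled on that of Michel and Penot \cite{MP}, and our one-sided bound on Rockafellar's directionally Lipschitzian functions \cite{Ro}. The sufficiency proof adapts the stochastic proofs of the Pr\'ekopa--Leindler inequality by Borell \cite{Bo} and Lehec \cite{Le}, using F\"ollmer's drift \cite{Fo}. The use of log-concavity in probabilistic programming is due to Pr\'ekopa \cite{Pr}.

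\paragraph*{Contributions and organization of the paper}
We work with the weak, measure valued formulation of \cite{IH} and obtain three results. (\emph{i}) We prove necessary conditions for risk functions that satisfy a one-sided quantile bound, under a scalar nondegeneracy condition along the optimal solution and a condition on the initial state. To our knowledge, this is the first Pontryagin principle for value-at-risk that allows controlled and degenerate diffusions. For $\Ll^1$-Lipschitz risk functions both conditions are void, and we recover Eq.~\eqref{eq:classical} and its subgradient version. (\emph{ii}) We obtain a further necessary condition, Eq.~\eqref{eq:identity}, which for value-at-risk makes the adjoint processes unique. (\emph{iii}) For linear-convex problems with additive noise and a deterministic initial state, we show that a nondegenerate solution is value-at-risk optimal if and only if it satisfies these conditions.

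In return we ask for more smoothness and integrability than \cite{IH} does. Also, our class does not contain every convex or differentiable risk function on $\Ll^p$ when $p>1$.

Section~\ref{sec:model} gives the model, and Section~\ref{sec:risk} the risk functions and their subgradients. Section~\ref{sec:main} contains the minimum principle, Section~\ref{sec:ex} the examples, and Section~\ref{sec:concl} closing remarks. The longer proofs are in Appendix~\ref{sec:proofs}.

\section{Model}\label{sec:model}

We write $\|\cdot\|_n$ for the norm of $\Ll^n$, and set $\Lall=\bigcap_{n<\infty}\Ll^n$ and $\EE_t=\EE[\,\cdot\mid\Ff_t]$. Suprema over time are Lebesgue essential suprema. A progressive process $f$ is \emph{moderate} if $\sup_t|f_t|\in\Lall$. The letter $K$ denotes constants that may change from line to line. For a family of random variables, $Y=\Oo(\theta)$ means that $\|Y\|_n\le K_n\theta$ for every $n<\infty$. Summing $n$th moments shows that
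\begin{equation}\label{eq:sup}
Y_k=\Oo(\theta)\text{ uniformly in }k\ge1\quad\Longrightarrow\quad\sup_k|Y_k|/k=\Oo(\theta).
\end{equation}
Gradients are taken in the state variable and are row vectors, and $\sigma^i$ is the $i$th column of $\sigma$. For a signed measure $\pi$ on the action space, $f(\pi)$ stands for $\int f(a)\,\pi(\D a)$. We approach the horizon along the times
\[
t_k=T-4^{-k}.
\]

The following assumption is in force throughout.

\begin{assumption}\label{as:base}
The action space $\Act\subset\RR^{d_a}$ is Borel and nonempty, and the initial law $\nu$ on $\RR^{d_x}$ has moments of all orders. The functions $b,\sigma,c$ on $[0,T]\times\RR^{d_x}\times\Act$, with values in $\RR^{d_x}$, $\RR^{d_x\times d_w}$, and $\RR$, are Borel, continuous in $a$, and $C^2$ in $x$. The function $g$ is $C^3$. These functions and their stated derivatives are bounded by $L(1+|x|+|a|)^L$ for some $L$, and $\nabla b,\nabla\sigma$ are bounded.
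\end{assumption}

\begin{defn}
A \emph{vague controlled solution} \cite{IH}, or solution for short, consists of a filtered probability space $(\Omega,\Ff_T,(\Ff_t),\PP)$ satisfying the usual conditions, an $(\Ff_t)$-Brownian motion $w$, a control $\pi$, and a continuous adapted process $x$ such that $x_0$ has law $\nu$ and
\[
\D x_t=b(t,x_t,\pi_t)\,\D t+\sigma(t,x_t,\pi_t)\,\D w_t.
\]
Here a \emph{control} is a progressive process of probability measures on $\Act$ such that $\int|a|^n\pi_t(\D a)$ is moderate for every $n$.
\end{defn}

We refer to a solution by its control $\pi$, although the probability space is part of the choice. Standard estimates show that $x$ is moderate. The \emph{cost to date} and its volatility are
\[
\Gamma_t=\int_0^tc(s,x_s,\pi_s)\,\D s+g(x_t),\qquad v_t=\nabla g(x_t)\sigma_t,\qquad\text{where }\sigma_t=\sigma(t,x_t,\pi_t),
\]
and the total cost is $C=\Gamma_T$. By It\^o's formula, $\D\Gamma_t=\beta_t\,\D t+v_t\,\D w_t$ with $\beta$ and $v$ moderate.

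\section{Risk functions}\label{sec:risk}

\paragraph*{Risk aware objective function}
Fix $p\in[1,\infty)$. A law invariant risk function is a real function $\rho$ on the laws with finite $p$th moment, and $\rho(X)$ is its value at the law of $X$. Properties such as convexity refer to $X\mapsto\rho(X)$ on $\Ll^p$ over an atomless space. A solution is \emph{optimal} if it minimizes $\rho(C)$ among all solutions.

Let $F_\mu$ be the distribution function of $\mu$, and let $Q_\mu(\alpha)=\inf\{r:F_\mu(r)\ge\alpha\}$. Value-at-risk is $\VaR_\alpha(\mu)=Q_\mu(\alpha)$, $0<\alpha<1$. Put
\[
\varpi(r)=(1+|r|)^{p-1},\qquad\|m\|_\varpi=\int_\RR|m|\varpi\,\D r,\qquad d_p(\mu_1,\mu_2)=\|F_{\mu_1}-F_{\mu_2}\|_\varpi.
\]
In particular $d_1$ is the Wasserstein distance of order one. By Fubini's theorem,
\begin{equation}\label{eq:weight}
\bigl\|\EE[Y(\one_{X\le\cdot}-\one_{X'\le\cdot})]\bigr\|_\varpi\le\EE\bigl[|Y|\,(\varpi(X)\vee\varpi(X'))\,|X-X'|\bigr].
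\end{equation}
From now on we fix a solution $\pi$ and let $\mu$ be the law of its cost.

\begin{assumption}\label{as:rho}
There are a compact, possibly empty set $I\subset(0,1)$ and a constant $K$ such that, for all $\mu_1,\mu_2$ in a $d_p$-neighborhood of $\mu$,
\[
\rho(\mu_1)-\rho(\mu_2)\le K\sup_{\alpha\in I}\bigl(Q_{\mu_1}(\alpha)-Q_{\mu_2}(\alpha)\bigr)^++Kd_p(\mu_1,\mu_2).
\]
The supremum is zero if $I=\emptyset$.
\end{assumption}

\begin{example}\label{ex:class}
(\emph{i}) The assumption holds with $I=\emptyset$ and $p=1$ if $\rho$ is locally Lipschitz on $\Ll^1$. This includes every finite, convex, monotone, law invariant risk function on $\Ll^1$ \cite{RS}. With $I=\emptyset$ and $p=2$ it holds for mean--variance, and for mean--standard deviation if $\mu$ is not a Dirac measure.

(\emph{ii}) Let $\rho$ be monotone, satisfy $\rho(X+r)=\rho(X)+r$, and depend only on the quantiles at levels in a nonempty compact set $I\subset(0,1)$. Put $r=\sup_I(Q_{\mu_1}-Q_{\mu_2})$. The quantile function $Q_{\mu_1}\wedge(Q_{\mu_2}+r)$ agrees with $Q_{\mu_1}$ on $I$, so
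\begin{equation}\label{eq:monetary}
\rho(\mu_1)-\rho(\mu_2)\le\sup_I(Q_{\mu_1}-Q_{\mu_2}).
\end{equation}
No convexity or $\Ll^p$-continuity is needed. Value-at-risk is the case $I=\{\alpha\}$, and we always use this $I$ for it.

(\emph{iii}) The class is closed under sums, positive multiples, and finite maxima and minima. It thus contains $\EE+\VaR_\alpha$, and also $\int Q_\mu\,\D\theta$ for any finite positive measure $\theta$ on $(0,1)$ that has a bounded density near $0$ and $1$.
\end{example}

The compact set of \emph{critical costs} is
\[
J=\{r:F_\mu(r-)\le\alpha\le F_\mu(r)\text{ for some }\alpha\in I\},
\]
and $J_\delta$ denotes its closed $\delta$-neighborhood.

\begin{assumption}\label{as:nd}
(i) There are $\delta>0$ and $T_0\in[0,T)$ such that the process equal to $1/|v_t|$ on $\{t\ge T_0,\ \Gamma_t\in J_{4\delta}\}$, and to zero elsewhere, is moderate. (ii) For no $r\in J$ is $\{C\le r\}$ almost surely equal to an event determined by $x_0$.
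\end{assumption}

The assumption is void if $I=\emptyset$. It concerns only the fixed solution, and the matrix $\sigma$ may have rank one. We shall not need a density for $C$, only the following weaker fact.

\begin{lem}\label{lem:anti}
Suppose Assumption~\ref{as:nd}(i) holds. For every $s<T$ and $N\ge1$ there is a $K$ such that, for all $k\ge1$ with $t_k\ge0$ and all $\Ff_s$-measurable $\vartheta$ with values in $J_{2\delta}$,
\[
\PP(|C-\vartheta|\le2^{-k/2})+\EE\bigl|\one_{C\le\vartheta}-\one_{\Gamma_{t_k}\le\vartheta}\bigr|\le Kk^{-N}.
\]
\end{lem}

In particular $\mu$ has no atoms in $J_{2\delta}$, and $F_\mu(J)=I$. Hence part (ii) of the assumption follows from part (i) when $\nu$ is a Dirac measure.

\paragraph*{Subgradients of risk functions}
Suppose that $\mu$ has no atoms in a neighborhood of $J$. The law of $C$ can be perturbed by moving the values of $C$ or by reweighting the outcomes, and we use both.

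For the first kind of perturbation, set
\[
\overline S=\lim_{\delta'\downarrow0}\ \esssup_{\{C\in J_{\delta'}\}}S,\qquad\|S\|_\Ss=\overline{|S|}+\EE[\varpi(C)|S|],\qquad\Ss=\{S\in\Lall:\|S\|_\Ss<\infty\},
\]
with $\overline S=0$ if $J=\emptyset$.

For the second kind, say that functions on $\RR$ \emph{$J$-converge} if they converge in $\|\cdot\|_\varpi$ and uniformly on some neighborhood of $J$. For centered $\kappa\in\Ll^2$, let $m_\kappa(r)=\EE[\kappa\one_{C\le r}]$. Let $\Mm$ be the vector space of $J$-limits of sequences of such functions, with the seminorm $\sup_J|m|+\|m\|_\varpi$. Its elements are continuous near $J$. Eq.~\eqref{eq:weight} with $X'=0$ gives $\sup|m_\kappa|+\|m_\kappa\|_\varpi\le K\|\kappa\|_2$, so bounded $\kappa$ generate the same space.

A \emph{disutility} is a left-continuous function $\ell$ whose Stieltjes measure is the sum of a finite signed measure on $J$ and a measure with a density bounded by $K\varpi$. By the Hahn--Banach and Riesz theorems, every continuous linear functional on $\Mm$ has the form $m\mapsto-\int m\,\D\ell$ for a disutility $\ell$. Note that $-\int m_\kappa\,\D\ell=\EE[\kappa\ell(C)]$.

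\begin{defn}
A family of laws $(\mu_\epsilon)$ is a \emph{curve with velocity} $(S,m)\in\Ss\times\Mm$ if
\[
\epsilon^{-1}\bigl[F_{\mu_\epsilon}-\PP(C+\epsilon S\le\cdot)\bigr]\quad\text{$J$-converges to $m$ as }\epsilon\downarrow0.
\]
Define
\[
\rho^\diamond(S,m)=\sup\ \limsup_{\epsilon\downarrow0}\frac{\rho(\mu_\epsilon)-\rho(\mu'_\epsilon)}{\epsilon}\in[-\infty,\infty],
\]
where the supremum is over all $(S_0,m_0)\in\Ss\times\Mm$ and all curves $(\mu_\epsilon)$, $(\mu'_\epsilon)$ with velocities $(S_0+S,m_0+m)$ and $(S_0,m_0)$. A \emph{subgradient} of $\rho$ at $C$ is a pair $(D,\ell)$, consisting of a continuous linear functional on $\Ss$ and a disutility, such that
\[
\langle D,S\rangle-\int m\,\D\ell\le\rho^\diamond(S,m)\qquad\forall(S,m)\in\Ss\times\Mm.
\]
\end{defn}

\begin{lem}\label{lem:sub}
Suppose Assumption~\ref{as:rho} holds and $\mu$ has no atoms near $J$.

(i) The set $\mathcal K=\{(S,m,\tau)\in\Ss\times\Mm\times\RR:\rho^\diamond(S,m)<\tau\}$ is a convex cone with nonempty interior, and
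\begin{equation}\label{eq:upper}
\rho^\diamond(S,m)\le K(\|S\|_\Ss+\|m\|_\varpi)\qquad\text{whenever $m>0$ on $J$.}
\end{equation}

(ii) If $I=\emptyset$, then in every subgradient $D$ is a random variable with $|D|\le K\varpi(C)$. It belongs to the convex subdifferential $\partial\rho(C)$ if $\rho$ is convex, and it equals $\DF\rho(C)$ if $\rho$ is continuously Fr\'echet differentiable near $C$.

(iii) If $\rho$ is as in Example~\ref{ex:class}(ii), every subgradient satisfies $\langle D,S\rangle\le\overline S$ on $\Ss$. If $\rho=\VaR_\alpha$ and $r_*=\VaR_\alpha(C)$, then also $\ell(C)=\lambda\one_{C>r_*}+\mathrm{const}$ almost surely, for some $\lambda\ge0$.
\end{lem}

\section{Risk aware minimum principle}\label{sec:main}

\paragraph*{Main results}
The Hamiltonian is that of \cite{IH},
\[
H(t,x,y,y',z,a)=yb(t,x,a)+y'c(t,x,a)+\sum_iz^i\sigma^i(t,x,a),
\]
where $y$ and the $z^i$ are row vectors and $y'$ is a scalar.

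Since $D$ need not be a random variable, we state the terminal condition weakly. Let $\Hh$ be the space of $X\in\Lall$ such that $X-\EE_{t_k}X=\Oo(k^j2^{-k})$ for some $j$. It contains the terminal value of any It\^o process with moderate coefficients and initial value in $\Lall$. A \emph{test variable} is an $S\in\Hh$ that, for some $\delta'>0$, has the form
\begin{equation}\label{eq:test}
S=\chi+\phi(C)\quad\text{almost surely on }\{C\in J_{\delta'}\},
\end{equation}
where $\phi$ is bounded and Lipschitz, and $\chi$ is bounded and $\Ff_s$-measurable for some $s<T$. The test variables form a subspace $\Tt$ of $\Ss$ that contains $C$.

\begin{defn}\label{def:ext}
The solution $\pi$ is \emph{extremal} if there are a subgradient $(D,\ell)$ of $\rho$ at $C$ and processes $(y,y',z)$ on $[0,T)$ with the following properties.

(a) The process $y$ is c\`adl\`ag and adapted, $y'$ is a c\`adl\`ag martingale, and $z$ is progressive. For every $t<T$, $\sup_{s\le t}(|y_s|+|y'_s|)+\int_0^t|z_s|^2\D s\in\Lall$. For some martingale $y^\perp$ orthogonal to $w$,
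\begin{equation}\label{eq:bsde}
\D y_t=-\nabla H(t,x_t,y_t,y'_t,z_t,\pi_t)\,\D t+\sum_iz^i_t\,\D w^i_t+\D y^\perp_t.
\end{equation}

(b) As $t\uparrow T$, we have $\EE[y'_tS]\to\langle D,S\rangle$ for all $S\in\Tt$, and
\begin{equation}\label{eq:rate}
|y_t-y'_t\nabla g(x_t)|+\sqrt{T-t}\,|y'_t|=\Oo\bigl(|\log(T-t)|^{-N}\bigr)\qquad\forall N\ge1.
\end{equation}

(c) Almost surely, for almost every $t$,
\[
H(t,x_t,y_t,y'_t,z_t,\pi_t)=\inf_{a\in\Act}H(t,x_t,y_t,y'_t,z_t,a).
\]

(d) We have $\int_0^T|y_t\sigma_t|^2\D t\in\Lall$ and
\begin{equation}\label{eq:identity}
\ell(C)=\EE[\ell(C)\mid x_0]+\int_0^Ty_t\sigma_t\,\D w_t.
\end{equation}
\end{defn}

By (a) and (b), $\EE[y'_t\chi]=\langle D,\chi\rangle$ for all bounded $\Ff_t$-measurable $\chi$ and $t<T$. This is Eq.~\eqref{eq:classical} for a possibly singular $D$. The term $y^\perp$ appears, as in \cite{BBP}, because the filtration need not be Brownian.

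The converse direction uses the following structure.

\begin{assumption}\label{as:cvx}
The law $\nu$ is a Dirac measure, and
\[
b(t,x,a)=B(t)x+b_0(t,a),\qquad\sigma(t,x,a)=\sigma(t),\qquad c(t,x,a)=c_1(t,x)+c_0(t,a),
\]
where $c_1(t,\cdot)$ is convex. The function $g$ is convex.
\end{assumption}

\begin{thm}[Risk aware minimum principle]\label{thm:main}
Suppose Assumption~\ref{as:base} holds, and let $\pi$ be a solution at which Assumptions~\ref{as:rho} and~\ref{as:nd} hold.

(i) If $\pi$ is optimal, then it is extremal. The processes $(y,y',z)$ are uniquely determined by $D$.

(ii) If $\rho=\VaR_\alpha$ and Assumption~\ref{as:cvx} holds, then $\pi$ is optimal if and only if it is extremal.
\end{thm}

In both parts $\pi$ is compared with all solutions, whether or not they satisfy Assumption~\ref{as:nd}.

\begin{cor}\label{cor:cases}
Under the assumptions of Theorem~\ref{thm:main}, let $\pi$ be extremal.

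(i) If $I=\emptyset$, then $y'_t=\EE_tD$ and $y_t\to D\nabla g(x_T)$ in every $\Ll^n$ as $t\uparrow T$, provided $D$ is $\Ff_{T-}$-measurable. In general $y'_t=\EE_tD$ and the limit is $\EE[D\mid\Ff_{T-}]\nabla g(x_T)$. The variable $D$ is as in Lemma~\ref{lem:sub}(ii).

(ii) If $\rho$ is as in Example~\ref{ex:class}(ii), then $y'\ge0$, $\EE y'_t=1$, and $\EE[y'_t(1\wedge\dist(C,J))]\to0$.

(iii) If $\rho=\VaR_\alpha$ and $r_*=\VaR_\alpha(C)$, then there is a $\lambda>0$ such that
\begin{equation}\label{eq:varid}
\lambda\bigl(\one_{C>r_*}-\PP(C>r_*\mid x_0)\bigr)=\int_0^Ty_t\sigma_t\,\D w_t.
\end{equation}
The tuple $(\lambda,y,y',z)$ is uniquely determined by $\pi$, and $y'_t\to0$ almost surely as $t\uparrow T$.
\end{cor}

Thus for value-at-risk the measures $y'_t\PP$ concentrate the cost on its $\alpha$-quantiles. The martingale $y'$ is not uniformly integrable, so Eq.~\eqref{eq:classical} cannot hold with any random variable in place of $\DF\rho(C)$.

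\begin{rem}
Translation invariance is not essential. Suppose only that $\rho(\mu_1)<\rho(\mu_2)$ whenever $\sup_I(Q_{\mu_1}-Q_{\mu_2})<0$, for some nonempty compact $I\subset(0,1)$. An optimal $\pi$ then also minimizes $\rho_0(\mu_1)=\sup_I(Q_{\mu_1}-Q_\mu)$, which is covered by Example~\ref{ex:class}(ii). Under Assumption~\ref{as:nd}, $\pi$ is therefore extremal for $\rho_0$.
\end{rem}

\paragraph*{Proofs of the main results}
We state the intermediate steps here and prove them in Appendix~\ref{sec:mainproofs}. Assumptions~\ref{as:rho} and~\ref{as:nd} are in force. Fix $k_0\ge2$ so large that
\begin{equation}\label{eq:k0}
t_{k_0}\ge T_0,\qquad2^{-k_0/2}\le\delta,\qquad k2^{-11k/12}\le2^{-k/2}-2^{-(k+1)/2}\quad\forall k\ge k_0.
\end{equation}
Let $B_t$, $\Sigma^i_t$, and $\nabla c_t$ be the gradients of $b$, $\sigma^i$, and $c$ at $(t,x_t,\pi_t)$. The linearized state and running cost, with forcing $(f,(f^i),f^0)$, solve
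\begin{equation}\label{eq:lin}
\D\xi_t=(B_t\xi_t+f_t)\,\D t+\sum_{i=1}^{d_w}(\Sigma^i_t\xi_t+f^i_t)\,\D w^i_t,\qquad\D\xi'_t=(\nabla c_t\xi_t+f^0_t)\,\D t.
\end{equation}
We call $\xi'_t+\nabla g(x_t)\xi_t$ the \emph{output}. With zero initial data, we write $\Delta^q_t$ for the output under the forcing $(b,(\sigma^i),c)(t,x_t,q_t-\pi_t)$, where $q$ is a control on the same space. We write $\Aa_tu$ for the output under the forcing $(\sigma_tu_t,0,0)$.

Let $\Uu$ be the space of progressive $\RR^{d_w}$-valued processes $u$ for which there are $j\ge1$ and $A\in\Lall$ such that $\sup_{t\le t_{k+1}}|u_t|\le Ak^j2^k$ for all $k\ge k_0$. These drifts are integrable in time, but need not be square integrable.

The first lemma shows that an adapted drift can reproduce a prescribed change of the cost exactly, on the event that the cost is nearly critical.

\begin{lem}\label{lem:comp}
For each $l\ge k_0$ there is a rule that assigns a progressive process $u$ to every sequence of $\Ff_{t_k}$-measurable variables $X_k$, $k\ge l$. The process vanishes before $t_l$, and on $[t_k,t_{k+1})$ it depends on the sequence only through $X_l,\dots,X_k$. For every $j\ge1$ there is an $A\in\Lall$, not depending on $l$ or on the sequence, with the following property. If
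\begin{equation}\label{eq:input}
|X_l|\le Yl^j2^{-l},\qquad|X_{k+1}-X_k|\le Yk^j2^{-k}\quad\forall k\ge l,
\end{equation}
for a random variable $Y$, then $|u|\le AYk^j2^k$ on each $[t_k,t_{k+1})$, and $\Aa_Tu=X_\infty:=\lim_kX_k$ on $\{C\in J_{2\delta}\}$.
\end{lem}

A \emph{variation} is a triple $(q,u,\kappa)$ such that $q$ is a control, $u\in\Uu$, $\kappa$ is a bounded martingale with $[\kappa,w]=0$ and $\EE[\kappa_0\mid x_0]=0$, and
\[
\Delta:=\Delta^q_T+\Aa_Tu\in\Tt.
\]
The next lemma realizes each variation by solutions of the nonlinear problem.

\begin{lem}\label{lem:real}
Given a variation, put $\kappa^k=\kappa_T-\int_0^{t_k}u^\top\D w$. Then $m_{\kappa^k}$ $J$-converges to some $m\in\Mm$, and there are solutions whose cost laws form a curve with velocity $(\Delta,m)$.
\end{lem}

Let $\mathcal V$ be the set of all pairs $(\Delta,m)$ obtained in this way. It is convex and contains zero.

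\begin{lem}\label{lem:adj}
Let $D$ be a continuous linear functional on $\Ss$, and $\ell$ a disutility, such that $\langle D,\Delta\rangle-\int m\,\D\ell\ge0$ on $\mathcal V$. Then there are processes satisfying (a)--(d) of Definition~\ref{def:ext}. Moreover, under (a) and (b), $D$ determines $y'$, and $y'$ determines $(y,z)$.
\end{lem}

For value-at-risk the adjoint can be computed from Eq.~\eqref{eq:identity}. Write $e_t=y_t-y'_t\nabla g(x_t)$.

\begin{lem}\label{lem:formula}
Let $\rho=\VaR_\alpha$, and let $\pi$ be extremal. There is an $A\in\Lall$ such that, for all $l\ge k_0$ and all bounded $\Ff_{t_l}$-measurable $(\chi,\chi')$ with values in $\RR^{d_x}\times\RR$,
\[
\EE[e_{t_l}\chi+y'_{t_l}\chi']=\EE\int_{t_l}^Ty_t\sigma_tu_t\,\D t.
\]
Here $u$ is progressive, does not depend on the subgradient or the adjoint processes, and satisfies $|u|\le A(|\chi|+2^l|\chi'|)k2^k$ on each $[t_k,t_{k+1})$.
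\end{lem}

\begin{proof}[Proof of Corollary~\ref{cor:cases}]
Part (i) follows from (b), Lemma~\ref{lem:sub}(ii), and martingale convergence. For (ii), apply $\langle D,S\rangle\le\overline S$ to $S=\pm1$, to $S=-\one_E$ with $E\in\Ff_t$, and to $S=\pm(1\wedge\dist(C,J))$.

In (iii), Lemma~\ref{lem:sub}(iii) gives Eq.~\eqref{eq:varid} with $\lambda\ge0$. Thus $y\sigma$ is $\lambda$ times the Kunita--Watanabe integrand of $\one_{C>r_*}$. By Lemma~\ref{lem:formula}, $y'_{t_l}$ is $\lambda$ times a variable determined by $\pi$. The condition $\EE y'_{t_l}=1$ forces $\lambda>0$ and fixes $\lambda$, hence $y'$, hence $(y,z)$. Finally, $\PP(C\in J)=0$, so by (ii) and Fatou's lemma the almost sure limit of $y'$ is zero.
\end{proof}

\begin{lem}\label{lem:suff}
If $\rho=\VaR_\alpha$, Assumption~\ref{as:cvx} holds, and $\pi$ is extremal, then $\pi$ is optimal.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
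Let $\pi$ be optimal. The constant curve has velocity zero, so Lemma~\ref{lem:real} gives $\rho^\diamond\ge0$ on $\mathcal V$. The convex set $\mathcal V\times\{0\}$ is therefore disjoint from the cone $\mathcal K$ of Lemma~\ref{lem:sub}. Since $\mathcal K$ has interior points, there is a nonzero continuous linear functional
\[
(S,m,\tau)\mapsto\langle D,S\rangle-\int m\,\D\ell-\lambda_0\tau
\]
that is nonpositive on $\mathcal K$ and nonnegative on $\mathcal V\times\{0\}$. Letting $\tau\to\infty$ shows that $\lambda_0\ge0$. If $\lambda_0>0$, we normalize it to one. Then $(D,\ell)$ is a subgradient, and Lemma~\ref{lem:adj} proves (i).

Suppose that $\lambda_0=0$. By Eq.~\eqref{eq:upper}, $\langle D,S\rangle\le\int m\,\D\ell$ for all $S$ and all $m$ that are positive on $J$. Hence $D=0$. The functional $m\mapsto\int m\,\D\ell$ is then nonzero, and it is nonnegative on the open set of such $m$, so it is strictly positive there. On the other hand, the processes of Lemma~\ref{lem:adj} vanish by uniqueness, and (d) shows that $\ell(C)$ is a function of $x_0$. Take $\kappa=\EE[\tanh C\mid x_0]-\tanh C$. Then
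\[
m_\kappa(r)=-\EE\bigl[\mathrm{Cov}(\tanh C,\one_{C\le r}\mid x_0)\bigr]>0\qquad\forall r\in J
\]
by Assumption~\ref{as:nd}(ii), whereas $\int m_\kappa\,\D\ell=-\EE[\kappa\ell(C)]=0$. This contradiction proves (i). Part (ii) follows from (i) and Lemma~\ref{lem:suff}.
\end{proof}

\section{Examples and a portfolio allocation problem}\label{sec:ex}

\paragraph*{The nondegeneracy condition}
The first example exhibits the singular risk adjustment and shows that Assumption~\ref{as:nd}(i) cannot be dropped.

\begin{example}
Let $x_0=0$, $\Act=[-1,1]$, $b=a$, $\sigma=\one_{t<T_1}$ with $0<T_1\le T$, $c=0$, $g(x)=x$, and $\rho=\VaR_{1/2}$. Every solution has $C\ge w_{T_1}-T$, so the constant action $-1$ is optimal. Suppose it is extremal. The martingale $y-y'$ tends to zero in $\Ll^1$, so $y=y'$. Lemma~\ref{lem:sub}(iii) and Eq.~\eqref{eq:identity} then give $\EE y'_t=1$ and
\[
y'_t=\sqrt{\frac{T_1}{T_1-t}}\exp\Bigl(-\frac{w_t^2}{2(T_1-t)}\Bigr),\qquad t<T_1.
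\]
If $T_1=T$, the theorem applies and this is the risk adjustment process. Its $\Ll^n$-norm is of order $(T-t)^{-1/2+1/(2n)}$, so the power of $T-t$ in Eq.~\eqref{eq:rate} cannot be lowered. If $T_1<T$, the formula gives $y'_t\to0$ almost surely as $t\uparrow T_1$, which is impossible for a martingale on $[0,T)$ with mean one. In that case the optimal solution is not extremal.
\end{example}

\begin{example}
The terminal cost may have critical points. Let $\Act$ be the unit ball of $\RR^{d_x}$, and take $x_0=0$, $b=a$, $\sigma$ the identity matrix, $c=|a|^2$, and $g=|x|^2$. Then $C\ge((|w_T|-T)^+)^2$, so for $\alpha$ close to one every solution has $r_*=\VaR_\alpha(C)>T$. If $\Gamma_t\in J_{4\delta}$, then $|v_t|^2=4|x_t|^2\ge4(r_*-4\delta-T)$, which is positive for small $\delta$. For these $\alpha$ all solutions satisfy Assumption~\ref{as:nd}, and the optimal solutions are exactly the extremal ones.
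\end{example}

\paragraph*{Portfolio allocation problem}
We take the portfolio model of \cite{IH} and use value-at-risk as the objective. A bond earns the rate $r_0$, and a stock has drift $\mu_0$ and volatility $\sigma_0>0$. The action is the fraction of wealth held in the stock, restricted to $\Act=[a_-,a_+]$ with $0<a_-<a_+$. The state is the logarithm of wealth, $x_0$ is deterministic, and
\[
b=r_0+(\mu_0-r_0)a-\tfrac12\sigma_0^2a^2,\qquad\sigma=\sigma_0a,\qquad C=-x_T.
\]
Since $|v|\ge\sigma_0a_-$, every solution satisfies Assumption~\ref{as:nd}.

\begin{prop}\label{prop:port}
Let $\pi$ be optimal for $\VaR_\alpha$ in this model, and put $h_t=\PP(C\le\VaR_\alpha(C)\mid\Ff_t)$. Then $y'>0$ on $[0,T)$, and almost everywhere $\pi_t$ is the Dirac measure at
\[
a_t=a_-\vee\frac{\mu_0-r_0+\sigma_0z'_t/y'_t}{\sigma_0^2}\wedge a_+,\qquad\text{where }z'_t=\frac{\D\langle y',w\rangle_t}{\D t}.
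\]
Moreover, $\lambda\,\D h_t=\sigma_0a_ty'_t\,\D w_t$ for a constant $\lambda>0$.
\end{prop}

The risk premium $\sigma_0z'/y'$, found in \cite{IH} for convex differentiable risk functions, thus persists for value-at-risk. The last identity says that the risk adjustment is proportional to the volatility of the probability of meeting the target, divided by the volatility of the portfolio.

\section{Conclusions}\label{sec:concl}

Theorem~\ref{thm:main} extends the risk aware minimum principle to the risk functions of Assumption~\ref{as:rho}, whose marginal risk need not be a random variable. Under Assumption~\ref{as:nd}, the noise near the horizon gives the marginal risk a density on each $\Ff_t$, $t<T$, and this density is the risk adjustment process. For value-at-risk, Eq.~\eqref{eq:identity} identifies the process, and in the linear-convex case with additive noise it completes a characterization of the nondegenerate optimal solutions.

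We have not addressed the existence of optimal controls. The proof of necessity changes the probability measure and so relies on the weak formulation. It would be of interest to treat risk functions that are singular in the extreme tails, costs that the noise reaches only through the drift, and sufficiency when the diffusion is controlled.

\appendix
\section{Proofs of the results}\label{sec:proofs}

\subsection{Proofs for Section 3}

\begin{proof}[Proof of Lemma~\ref{lem:anti}]
We use a standard Gaussian barrier. We may assume that $s\ge T_0$ and that $k$ is large. Put $\gamma=k^{1/8}$ and $\epsilon=1/(4\gamma^4)$. Let $\tau$ be the first time after $s$, capped at $T$, at which the running supremum from time $s$ of $|\beta|+|v|+\one_{\Gamma\in J_{4\delta}}/|v|$ exceeds $\gamma$. Then $\PP(\tau<T)\le K_n\gamma^{-n}$ for all $n$. For $t\ge s$ define
\[
\varsigma_t=T-t+2^{-k},\qquad\theta_t=\frac{(\Gamma_t-\vartheta)^2}{4\gamma^2\varsigma_t},\qquad\psi_t=\varsigma_t^{-\epsilon}\exp(-\theta_t).
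\]
Before $\tau$, the drift of $\psi$ divided by $\psi$ is at most
\[
\frac{\epsilon-\theta}{\varsigma}+\frac{|v|^2}{\gamma^2}\,\frac{2\theta-1}{4\varsigma}+\sqrt{\frac\theta\varsigma}\le1+\frac1\varsigma\Bigl(\epsilon-\frac\theta4-\frac{|v|^2}{4\gamma^2}\Bigr).
\]
The bracket is nonpositive. Indeed, if $|\Gamma_t-\vartheta|\le2\delta$, then $\Gamma_t\in J_{4\delta}$ and $|v_t|\ge1/\gamma$. Otherwise $\theta_t\ge\delta^2/(\gamma^2(T+1))\ge4\epsilon$ for large $k$.

Thus $\exp(-t)\psi_t$, stopped at $\tau$, is a bounded supermartingale. We have $\psi_s\le1\vee(T-s)^{-1}$, and $\psi_T\ge2^{k\epsilon}\exp(-1/4)$ when $|C-\vartheta|\le2^{-k/2}$. Therefore
\[
\PP(|C-\vartheta|\le2^{-k/2})\le K2^{-\sqrt k/4}+K_nk^{-n/8}.
\]
The two indicators in the lemma can differ only on this event or on $\{|C-\Gamma_{t_k}|>2^{-k/2}\}$. Since $C-\Gamma_{t_k}=\Oo(2^{-k})$, the claim follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
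(\emph{i}) We first show that every $(S,m)$ is a velocity. Choose bounded centered $\kappa_n$ such that $m_{\kappa_n}$ $J$-converges to $m$. For fixed $n$, the function $\EE[\kappa_n\one_{C+\epsilon S\le\cdot}]$ tends to $m_{\kappa_n}$ in $\|\cdot\|_\varpi$ by Eq.~\eqref{eq:weight}. It also converges uniformly on a fixed compact neighborhood of $J$ that contains no atoms. If $n(\epsilon)\to\infty$ slowly enough, then $\epsilon\|\kappa_{n(\epsilon)}\|_\infty\to0$, and the laws of $C+\epsilon S$ under $(1+\epsilon\kappa_{n(\epsilon)})\PP$ form the required curve. One choice of $n(\epsilon)$ serves for any two given $S$.

Inserting an intermediate curve now shows that $\mathcal K$ is closed under addition. Rescaling $\epsilon$ shows that it is closed under positive multiples.

Next let $m>0$ on $J$, let $\gamma>\overline S$, and take two curves as in the definition of $\rho^\diamond(S,m)$. Choose $\delta'$ so small that $S\le\gamma$ on $\{C\in J_{2\delta'}\}$, both curve expansions are uniform on $J_{2\delta'}$, and $m,m_0$ are continuous there with $m>0$. For $r\in J_{\delta'}$, the event
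\[
\{C+\epsilon S_0\le r,\ C+\epsilon(S_0+S)>r+\epsilon\gamma\}
\]
forces $S>\gamma$, and hence $\delta'<|C-r|\le\epsilon(|S_0|+|S|+|\gamma|)$. Its probability is $o(\epsilon)$ uniformly in $r$. Consequently, for small $\epsilon$,
\[
F_{\mu_\epsilon}(r+\epsilon\gamma)\ge F_{\mu'_\epsilon}(r)+\epsilon m(r)-o(\epsilon)\ge F_{\mu'_\epsilon}(r)\qquad\forall r\in J_{\delta'}.
\]
Since $\mu'_\epsilon\to\mu$ weakly and $I$ is compact, $Q_{\mu'_\epsilon}(I)\subset J_{\delta'}$ for small $\epsilon$. Therefore
\begin{equation}\label{eq:quant}
Q_{\mu_\epsilon}\le Q_{\mu'_\epsilon}+\epsilon\gamma\quad\text{on }I.
\end{equation}
By Eq.~\eqref{eq:weight}, both curves tend to $\mu$ in $d_p$, and $d_p(\mu_\epsilon,\mu'_\epsilon)\le\epsilon(\EE[\varpi(C)|S|]+\|m\|_\varpi)+o(\epsilon)$. Assumption~\ref{as:rho} now gives Eq.~\eqref{eq:upper}. Finally, $m_\kappa>0$ on $J$ for $\kappa=\EE\tanh C-\tanh C$, so $\mathcal K$ has interior points.

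(\emph{ii}) Here $\|S\|_\Ss=\EE[\varpi(C)|S|]$, which gives the first claim. The function $\rho$ is Lipschitz for $d_p$ near $\mu$. In computing $\rho^\diamond(S,0)$ we may therefore use the curves constructed in (i), with a common density. Under this density the law of $(C+\epsilon S_0,S)$ tends to that of $(C,S)$ in the Wasserstein distance of order $p$. On $\Omega\times[0,1]$ these laws can be realized by pairs $(X_\epsilon,S_\epsilon)\to(C,S)$ in $\Ll^p$. Since $\rho$ is also $\Ll^p$-Lipschitz near $C$,
\[
\EE[DS]\le\rho^\diamond(S,0)\le\limsup_{X\to C,\ \epsilon\downarrow0}\frac{\rho(X+\epsilon S)-\rho(X)}\epsilon.
\]
The right side is at most $\rho(C+S)-\rho(C)$ in the convex case, and it equals $\EE[\DF\rho(C)S]$ in the differentiable case. Both claims follow because $\Lall$ is dense in $\Ll^p$.

(\emph{iii}) Eqs.~\eqref{eq:monetary} and~\eqref{eq:quant} give $\langle D,S\rangle-\int m\,\D\ell\le\overline S$ whenever $m>0$ on $J$. Scaling $m$ to zero proves the first claim. For value-at-risk, $J$ is a $\mu$-null interval with left endpoint $r_*$, so every $m\in\Mm$ is constant on $J$. Taking $S=0$ shows that $\int m\,\D\ell\ge0$ whenever $m(r_*)>0$. Thus $\int m\,\D\ell=\lambda m(r_*)$ for some $\lambda\ge0$. This means that $\EE[\kappa\ell(C)]=\lambda\EE[\kappa\one_{C>r_*}]$ for all centered $\kappa$, which is the second claim.
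\end{proof}

\subsection{Proofs for Section 4}\label{sec:mainproofs}

Let $U$ be the fundamental matrix of the first equation in~\eqref{eq:lin}, and let $V=U^{-1}$. Both are moderate, and
\[
\D V_t=V_t\Bigl(-B_t+\sum_i\Sigma^i_t\Sigma^i_t\Bigr)\D t-\sum_iV_t\Sigma^i_t\,\D w^i_t.
\]
Put $G_t=\int_0^t\nabla c_sU_s\,\D s$ and $\Xi_t=G_t+\nabla g(x_t)U_t$. The processes $\Xi$ and $\Delta^q$ are It\^o processes with moderate coefficients. If the forcing vanishes after time $s$, the output at a time $t\ge s$ is
\begin{equation}\label{eq:free}
\xi'_s+(\Xi_t-G_s)V_s\xi_s.
\end{equation}
Variation of constants gives $\Aa_tu=\int_0^t[v_s+(\Xi_t-\Xi_s)V_s\sigma_s]u_s\,\D s$. Hence, for $s\le t\le T$,
\begin{equation}\label{eq:incr}
\Bigl|\Aa_tu-\Aa_su-\int_s^tv_ru_r\,\D r\Bigr|\le\osc_{[s,t]}\Xi\cdot\sup_{r\le t}|V_r\sigma_r|\cdot\int_0^t|u_r|\,\D r,
\end{equation}
where $\osc$ denotes the oscillation. In particular $\Aa_Tu\in\Hh$ for all $u\in\Uu$.

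Finally, suppose that $(y,y',z)$ satisfies Definition~\ref{def:ext}(a). Let $(\xi,\xi')$ solve Eq.~\eqref{eq:lin} on $[s,t]$, $t<T$, with initial data in $\Lall$ and forcing that is moderate on $[s,t]$. It\^o's formula gives the duality relation
\begin{equation}\label{eq:dual}
\EE[y_t\xi_t+y'_t\xi'_t]-\EE[y_s\xi_s+y'_s\xi'_s]=\EE\int_s^t\Bigl(yf+\sum_iz^if^i+y'f^0\Bigr)\D r.
\end{equation}
The local martingale that arises has an integrable supremum, so its mean is zero.

\begin{proof}[Proof of Lemma~\ref{lem:comp}]
If $J=\emptyset$, take $u=0$. Otherwise let $v^+_t=v_t^\top/|v_t|^2$ on $\{t\ge T_0,\ \Gamma_t\in J_{4\delta},\ v_t\ne0\}$, and let $v^+_t=0$ elsewhere. Define the $\Ff_{t_k}$-measurable variables
\[
R_k=1+\sup_{t\le t_k}(|V_t\sigma_t|+|v^+_t|)+\max_{k_0\le i<k}\frac{2^i}{i}\bigl(\osc_{[t_i,t_{i+1}]}\Xi+\osc_{[t_i,t_{i+1}]}\Gamma\bigr),
\]
where an empty maximum is zero. By Eq.~\eqref{eq:sup}, $R=\sup_kR_k\in\Lall$. Call an index $k\ge l$ \emph{active} if
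\[
R_k\le2^{k/12}\qquad\text{and}\qquad\gamma_k:=\dist(\Gamma_{t_k},J)-2^{-k/2}\le2\delta.
\]
Recursively, set $\eta_k=X_k-\Aa_{t_k}u$, and on $[t_k,t_{k+1})$ set
\[
u_t=\one_{\{k\text{ active}\}}\,\frac{v^+_t\eta_k}{t_{k+1}-t_k}.
\]
The estimates below are pathwise, with constants that depend only on $j$, $\delta$, and $k_0$.

Let $k^*$ be the least $k\ge k_0$ with $R\le2^{k/12}$, so that $2^{k^*}\le KR^{12}$. By Eq.~\eqref{eq:k0}, $\gamma_k$ is nondecreasing for $k\ge k^*$, and it tends to $\dist(C,J)$. This has two consequences. If $k>l\vee k^*$ is active, then so is $k-1$. If $C\in J_{2\delta}$, then every $k\ge l\vee k^*$ is active.

Let $W_k$ be $Y$ plus the sum of $|\eta_i|$ over the active $i<k$. Then $\int_0^{t_k}|u|\,\D t\le R_kW_k$. Let $i<k$ be consecutive active indices. We have $\int_{t_i}^{t_k}vu\,\D t=\theta\eta_i$, where $\theta$ is the fraction of $[t_i,t_{i+1})$ that $\Gamma$ spends in $J_{4\delta}$. Since $\Gamma_{t_i}\in J_{3\delta}$, the case $\theta<1$ requires $\Gamma$ to oscillate by at least $\delta$ on this interval. Thus $1-\theta\le\delta^{-1}R_ki2^{-i}$ in all cases. Together with Eqs.~\eqref{eq:input} and~\eqref{eq:incr}, this gives
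\begin{equation}\label{eq:step}
|\eta_k|\le(1-\theta)|\eta_i|+|X_k-X_i|+KR_k^3\,i2^{-i}W_k\le KR_k^3\,i^j2^{-i}W_k.
\end{equation}
As $k$ is active, it follows that $W_{k+1}\le(1+K2^{k/4}i^j2^{-i})W_k$.

If $k\le2i$, this factor is at most $1+Ki^j2^{-i/2}$, and the product of all such factors is bounded by a constant. If $k>2i$, the factor is at most $2^{Kk}$. Each index $k$ of this second kind is more than twice the preceding one. All of them are at most $k^*$, because $k-1$ is not active. Their sum is therefore at most $2k^*$. At the first active index we have $|\eta_k|=|X_k|\le KY$. Altogether,
\[
W_\infty\le K2^{2Kk^*}Y\le K'R^{K'}Y.
\]

We conclude that, for some constant $K''$, every active $k$ satisfies $|\eta_k|\le K''R^{K''}Yk^j2^{-k}$. For $k=l$ this is Eq.~\eqref{eq:input}. For $k>l\vee k^*$ it is Eq.~\eqref{eq:step} with $i=k-1$. For $l<k\le k^*$ it follows from $|\eta_k|\le W_\infty2^{k^*}2^{-k}$. This proves the bound on $u$. On $\{C\in J_{2\delta}\}$ all large indices are active, so $\eta_k\to0$, which means that $\Aa_Tu=X_\infty$.
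\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Let $j$ be the exponent in the bound for $u$. The increment $\kappa^{k+1}-\kappa^k$ is $\Oo(k^j)$ and has zero mean given $\Ff_{t_k}$. For $\Ff_{t_k}$-measurable $\vartheta$, therefore,
\begin{equation}\label{eq:blocks}
\EE[(\kappa^{k+1}-\kappa^k)\one_{C\le\vartheta}]=\EE[(\kappa^{k+1}-\kappa^k)(\one_{C\le\vartheta}-\one_{\Gamma_{t_k}\le\vartheta})].
\end{equation}
For constant $\vartheta$ these terms are summable in $\|\cdot\|_\varpi$ by Eq.~\eqref{eq:weight}, and uniformly on $J_{2\delta}$ by Lemma~\ref{lem:anti}. This proves the first claim.

\emph{Step 1: the linearization error.} Let $\epsilon$ be small, $q^\epsilon=\pi+\epsilon(q-\pi)$, and $M=\lceil\epsilon^{-1/(8j+8)}\rceil$, so that $M^{j+1}\le K\epsilon^{-1/8}$. Consider any progressive $\tilde u$ with
\begin{equation}\label{eq:env}
|\tilde u_t|\le\epsilon^{3/4}(T-t)^{-1/2}\one_{t<t_M}.
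\end{equation}
Let $\tilde x$ be the strong solution of
\[
\D\tilde x_t=b(t,\tilde x_t,q^\epsilon_t)\,\D t+\sigma(t,\tilde x_t,q^\epsilon_t)(\D w_t+\tilde u_t\,\D t),\qquad\tilde x_0=x_0.
\]
Let $\tilde\Gamma$ be its cost to date, $\tilde C=\tilde\Gamma_T$, and $\Rr_t=\tilde\Gamma_t-\Gamma_t-\epsilon\Delta^q_t-\Aa_t\tilde u$.

Say that a process $X$ has \emph{order} $\theta$ if $\sup_t|X_t|=\Oo(\theta)$ and $X_{t_{k+1}}-X_{t_k}=\Oo(\theta2^{-k})$, uniformly in $k$, $\epsilon$, and $\tilde u$. Orders multiply under products. An It\^o process has order $\theta$ if its initial value, the supremum of its diffusion coefficient, and the supremum of $\sqrt{T-t}$ times its drift are all $\Oo(\theta)$.

The bound~\eqref{eq:env} is deterministic and integrable. The Burkholder--Davis--Gundy (BDG) and Gr\"onwall inequalities thus show that $\tilde x$ has order $1$ and that $\tilde x-x$ has order $\epsilon^{3/4}$. The differences of the states and of the running costs solve Eq.~\eqref{eq:lin}, with the forcing of $\epsilon\Delta^q+\Aa\tilde u$ plus errors. By Taylor's formula these errors are bounded by an $\Oo(1)$ variable times
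\[
|\tilde x-x|^2+\epsilon|\tilde x-x|+(|\tilde x-x|+\epsilon)|\tilde u|,
\]
and the last term occurs only in the drift. They contribute a process of order $\epsilon^{3/2}$ to the output. The remaining part of $\Rr$ is
\[
\int_0^1(1-\theta)\,(\tilde x-x)^\top\nabla^2g\bigl(x+\theta(\tilde x-x)\bigr)(\tilde x-x)\,\D\theta,
\]
which has the same order because the third derivatives of $g$ grow polynomially. Hence $\Rr$ has order $\epsilon^{3/2}$.

\emph{Step 2: cancellation of the error.} Let $\hat u$ be given by the rule of Lemma~\ref{lem:comp} with $l=k_0$ and $X_k=-\Rr_{t_k}$. Set $\tilde u_t=\epsilon u_t+\hat u_t$ whenever this value satisfies~\eqref{eq:env}, and $\tilde u_t=0$ otherwise. This is a well-defined recursion: $\Rr_{t_k}$ depends only on $\tilde u$ before $t_k$, and $\hat u$ on $[t_k,t_{k+1})$ uses only $\Rr_{t_i}$ with $i\le k$.

By Step 1 and Eq.~\eqref{eq:sup}, condition~\eqref{eq:input} holds with exponent $1$ and $Y=\Oo(\epsilon^{3/2})$. Hence $|\hat u|\le AYk2^k$ on $[t_k,t_{k+1})$, and
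\[
\sup_{t<t_M}\sqrt{T-t}\,|\epsilon u_t+\hat u_t|=\Oo(\epsilon^{7/8}).
\]
Call an event \emph{negligible} if its probability is at most $K_n\epsilon^n$ for every $n$. Outside a negligible event, $\tilde u=(\epsilon u+\hat u)\one_{t<t_M}$, and so
\[
\tilde C-C-\epsilon\Delta=(\Aa_T\hat u+\Rr_T)-\Aa_T\bigl((\epsilon u+\hat u)\one_{t\ge t_M}\bigr).
\]
The first bracket is $\Oo(\epsilon^{3/2})$ and vanishes on $\{C\in J_{2\delta}\}$. The last term is $\Oo(M^j2^{-M})$. Using H\"older's inequality on the negligible event, we obtain
\begin{equation}\label{eq:close}
\tilde C-C-\epsilon\Delta=\Oo(\epsilon^{3/2}),\qquad\{C\in J_{2\delta},\ |\tilde C-C-\epsilon\Delta|>2^{-M/2-1}\}\text{ is negligible}.
\end{equation}

\emph{Step 3: the change of measure.} Let $\mathcal E$ be the stochastic exponential of $-\int\tilde u^\top\D w$. Since $[\kappa,w]=0$, the process $(1+\epsilon\kappa)\mathcal E$ is a positive martingale for small $\epsilon$. Let $Z$ be its terminal value. Under $Z\PP$, the process $w+\int\tilde u\,\D t$ is a Brownian motion and $x_0$ still has law $\nu$. Also $q^\epsilon$ is still a control, since $Z\in\Ll^2$. We have thus constructed a solution. Let $\mu_\epsilon$ be the law of its cost.

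We have $\int|\tilde u|^2\D t\le K\epsilon^{3/2}M$, so $\mathcal E_T=1-\int\tilde u^\top\D w+\Oo(\epsilon^{3/2}M)$. Before $t_M$, the difference $\tilde u-\epsilon u$ equals either $\hat u$ or $-\epsilon u$, and the latter occurs only on the negligible event. By BDG its stochastic integral over $[0,t_M]$ is $\Oo(\epsilon^{3/2}M^{3/2})$. Therefore
\begin{equation}\label{eq:Z}
Z=1+\epsilon\kappa^M+\Oo(\epsilon^{5/4}),\qquad Z-1=\Oo(\epsilon^{7/8}).
\end{equation}

\emph{Step 4: the velocity.} Write
\[
F_{\mu_\epsilon}-\PP(C+\epsilon\Delta\le\cdot)=\EE[Z(\one_{\tilde C\le\cdot}-\one_{C+\epsilon\Delta\le\cdot})]+\EE[(Z-1)(\one_{C+\epsilon\Delta\le\cdot}-\one_{C\le\cdot})]+m_{Z-1}.
\]
By Eqs.~\eqref{eq:weight}, \eqref{eq:close}, and~\eqref{eq:Z}, this equals $\epsilon m+o(\epsilon)$ in $\|\cdot\|_\varpi$.

For uniform convergence, choose $\delta'\le\delta$ such that $\Delta=\chi+\phi(C)$ on $\{C\in J_{2\delta'}\}$, as in Eq.~\eqref{eq:test}, with $\chi$ being $\Ff_s$-measurable. Take $\epsilon$ so small that $\epsilon\phi$ has Lipschitz constant at most $1/2$. For $r\in J_{\delta'}$, let $\vartheta$ be the $\Ff_s$-measurable solution of $\vartheta+\epsilon(\chi+\phi(\vartheta))=r$. Then $|\vartheta-r|\le K\epsilon$.

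The events $\{\tilde C\le r\}$, $\{C+\epsilon\Delta\le r\}$, and $\{C\le\vartheta\}$ differ by events that are negligible uniformly in $r$. On $\{C\notin J_{2\delta'}\}$ this holds because $|C-r|>\delta'$. On $\{C\in J_{2\delta'}\}$ the last two events agree and $|C+\epsilon\Delta-r|\ge|C-\vartheta|/2$, so Eq.~\eqref{eq:close} and Lemma~\ref{lem:anti} with $k=M$ apply. With Eq.~\eqref{eq:Z} we get, uniformly on $J_{\delta'}$,
\[
F_{\mu_\epsilon}(r)-\PP(C+\epsilon\Delta\le r)=\epsilon\,\EE[\kappa^M\one_{C\le\vartheta}]+o(\epsilon).
\]
If $t_k\ge s$ and $k\le M$, then Eq.~\eqref{eq:blocks} and Lemma~\ref{lem:anti} give $|\EE[(\kappa^M-\kappa^k)\one_{C\le\vartheta}]|\le K/k$. For fixed $k$, $\EE[\kappa^k\one_{C\le\vartheta}]\to m_{\kappa^k}(r)$ uniformly on $J_{\delta'}$, since $\mu$ has no atoms in $J_{2\delta}$. Letting first $\epsilon\to0$ and then $k\to\infty$ completes the proof.
\end{proof}

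\begin{proof}[Proof of Lemma~\ref{lem:adj}]
\emph{Step 1: decomposition of $\ell(C)$.} Let $\Pi$ be the orthogonal projection of $\Ll^2$ onto the orthogonal complement of the functions of $x_0$ and the stochastic integrals against $w$. Write
\[
\ell(C)=\EE[\ell(C)\mid x_0]+\int_0^T\zeta_t\,\D w_t+\Pi\ell(C).
\]
We have $\ell(C)-\ell(\Gamma_{t_k})=\int(\one_{\Gamma_{t_k}\le r}-\one_{C\le r})\,\D\ell(r)=\Oo(k^{-N})$ for every $N$. This follows from Lemma~\ref{lem:anti} for the part of $\D\ell$ carried by $J$, and from $C-\Gamma_{t_k}=\Oo(2^{-k})$ for the rest. By the BDG and Doob inequalities,
\begin{equation}\label{eq:zeta}
\Bigl(\int_{t_k}^T|\zeta_t|^2\D t\Bigr)^{1/2}=\Oo(k^{-N})\qquad\forall N.
\end{equation}
Hence $\EE\int_0^T|\zeta||u|\,\D t<\infty$ for $u\in\Uu$, and the hypothesis of the lemma reads
\begin{equation}\label{eq:vi}
\langle D,\Delta\rangle+\EE[\kappa_T\ell(C)]-\EE\int_0^T\zeta u\,\D t\ge0\qquad\text{for all variations.}
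\end{equation}

The variations $(\pi,0,\pm\kappa)$ give $\EE[\kappa_T\ell(C)]=0$. For bounded $X$, the martingale $\EE_t\Pi X$ has a bounded initial value and bounded jumps. Stopping it gives admissible martingales $\kappa$ whose terminal values tend to $\Pi X$ in $\Ll^2$. Thus $\EE[\ell(C)\Pi X]=0$ for all bounded $X$, and $\Pi\ell(C)=0$.

\emph{Step 2: extension of $D$ from $\Tt$ to $\Hh$.} Let $X\in\Hh$. Lemma~\ref{lem:comp}, applied to $X_k=\EE_{t_k}X$ with the help of Eq.~\eqref{eq:sup}, gives a $u\in\Uu$ such that $X-\Aa_Tu\in\Tt$. For any such $u$ set
\[
\hat D(X)=\langle D,X-\Aa_Tu\rangle+\EE\int_0^T\zeta u\,\D t.
\]
If $\Aa_Tu\in\Tt$, then Eq.~\eqref{eq:vi} for $(\pi,\pm u,0)$ gives $\langle D,\Aa_Tu\rangle=\EE\int\zeta u\,\D t$. Therefore $\hat D$ is well defined and linear. By its definition and Eq.~\eqref{eq:vi},
\begin{equation}\label{eq:Dhat}
\hat D=D\text{ on }\Tt,\qquad\hat D(\Aa_Tu)=\EE\int_0^T\zeta u\,\D t\quad\forall u\in\Uu,\qquad\hat D(\Delta^q_T)\ge0\quad\forall q.
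\end{equation}

Suppose that an adapted sequence satisfies~\eqref{eq:input} with $Y\in\Lall$, and take $u$ from Lemma~\ref{lem:comp}. The variable $X_\infty-\Aa_Tu$ vanishes on $\{C\in J_{2\delta}\}$. By Eq.~\eqref{eq:incr} it is bounded by $A'Yl^j2^{-l}$, for a fixed $A'\in\Lall$. Moreover,
\[
\int_0^T|\zeta u|\,\D t\le AY\sum_{k\ge l}k^j\Bigl(\int_{t_k}^T|\zeta|^2\D t\Bigr)^{1/2}.
\]
H\"older's inequality and Eq.~\eqref{eq:zeta} give
\begin{equation}\label{eq:cont}
|\hat D(X_\infty)|\le K_{j,r,N}\,l^{-N}\|Y\|_r\qquad\forall r>1,\ N\ge1.
\end{equation}

\emph{Step 3: the adjoint processes.} For $t<T$, let $l\ge k_0$ be the least index with $t_l\ge t$. Let $\chi\in\Lall$ be $\Ff_t$-measurable, scalar or vector valued as appropriate. The three sequences
\[
X_k=\chi,\qquad X_k=\Xi_{t_k}\chi,\qquad X_k=(\Xi_{t_k}-\Xi_t)V_t\chi
\]
satisfy~\eqref{eq:input} with $j=1$ and with $Y$ equal to $2^l|\chi|$, $2^lA'|\chi|$, and $A'|\chi|$, respectively. Here $A'\in\Lall$ does not depend on $t$. By Eq.~\eqref{eq:cont} and the Riesz theorem, there are $\Ff_t$-measurable $y'_t,\Lambda_t\in\Lall$ such that
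\[
\EE[y'_t\chi]=\hat D(\chi),\qquad\EE[\Lambda_t\chi]=\hat D(\Xi_T\chi).
\]
Both are martingales on $[0,T)$, and we take c\`adl\`ag versions. As in \cite{IH}, define $y_t=(\Lambda_t-y'_tG_t)V_t$. Then $e_t=(\Lambda_t-y'_t\Xi_t)V_t$, so $\EE[e_t\chi]=\hat D((\Xi_T-\Xi_t)V_t\chi)$.

Eq.~\eqref{eq:cont} now gives $y'_t=\Oo(2^ll^{-N})$ and $e_t=\Oo(l^{-N})$, which is Eq.~\eqref{eq:rate}. For $S\in\Tt$, the sequence $X_k=\EE_{t_k}S-\EE_tS$ satisfies~\eqref{eq:input} for some $j$, with $Y=\Oo(1)$ uniformly in $t$. Hence $\langle D,S\rangle-\EE[y'_tS]=\hat D(S-\EE_tS)\to0$. This proves (b).

The process $y_tU_t+\int_0^ty'\,\D G=\Lambda_t-\int_0^tG\,\D y'$ is a martingale on $[0,T)$ with moments of all orders. Write its Kunita--Watanabe decomposition as $\sum_i\hat z^i\,\D w^i+\D\hat y^\perp$. The product rule and the equation for $V$ give Eq.~\eqref{eq:bsde}, with $z^i=\hat z^iV-y\Sigma^i$ and $\D y^\perp=(\D\hat y^\perp)V$. The Doob and BDG inequalities give the integrability in (a).

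\emph{Step 4: conditions (c) and (d).} Suppose the forcing in Eq.~\eqref{eq:lin} is moderate and vanishes after some $t<T$. By Eq.~\eqref{eq:free}, the value of $\hat D$ at the terminal output is $\EE[y_t\xi_t+y'_t\xi'_t]$, and Eq.~\eqref{eq:dual} evaluates this expectation.

For bounded $u$ supported in $[0,t]$, Eq.~\eqref{eq:Dhat} therefore gives $\EE\int y\sigma u\,\D s=\EE\int\zeta u\,\D s$. Thus $y\sigma=\zeta$, and (d) follows from Step 1. For a control $q$ that equals $\pi$ after $t$, Eq.~\eqref{eq:Dhat} gives
\[
\EE\int_0^tH(s,x_s,y_s,y'_s,z_s,q_s-\pi_s)\,\D s\ge0.
\]
Let $q$ be the Dirac measure at $a$ on an arbitrary progressive subset of $[0,t]\times\Omega$, and $\pi$ elsewhere. Letting $a$ range over a countable dense subset of $\Act$ and using continuity in $a$, we obtain (c).

Finally, the identity $\EE[y'_t\chi]=\langle D,\chi\rangle$ determines $y'$. If $y$ and $\tilde y$ satisfy (a) and (b) with the same $y'$, then $(y-\tilde y)U$ is a martingale that tends to zero in $\Ll^1$. Hence $y=\tilde y$, and $z$ is determined by $[y,w]$.
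\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:formula}]
Apply Lemma~\ref{lem:comp} with $j=1$ to $X_k=\chi'+(\Xi_{t_k}-\Xi_{t_l})V_{t_l}\chi$. The resulting $u$ has the stated properties. Solve Eq.~\eqref{eq:lin} from $\xi_{t_l}=\chi$ and $\xi'_{t_l}=\chi'-\nabla g(x_{t_l})\chi$, with forcing $(-\sigma u,0,0)$. By Eq.~\eqref{eq:free}, the output at $t_k$ is $\eta_k=X_k-\Aa_{t_k}u$. Eq.~\eqref{eq:dual} gives
\[
\EE[e_{t_k}\xi_{t_k}+y'_{t_k}\eta_k]=\EE[e_{t_l}\chi+y'_{t_l}\chi']-\EE\int_{t_l}^{t_k}y\sigma u\,\D t.
\]
The process $\xi$ is moderate, and $\eta_\infty-\eta_k=\Oo(k2^{-k})$. The limit $\eta_\infty$ is a test variable that vanishes on $\{C\in J_{2\delta}\}$. By (b), the left side tends to $\langle D,\eta_\infty\rangle$, which is zero by Lemma~\ref{lem:sub}(iii). The integral converges absolutely by (d) and Eq.~\eqref{eq:zeta}, which holds for any disutility.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:suff}]
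\emph{Step 1: conditioning on an event.} On the space of any solution, let $E$ be an event of probability at least $\alpha$. Put $h_t=\PP(E\mid\Ff_t)$ and $\hat\PP=\PP(\cdot\mid E)$. By Girsanov's theorem for absolutely continuous measures, $\inf_th_t>0$ $\hat\PP$-almost surely, and $\hat w=w-\int u\,\D t$ is a $\hat\PP$-Brownian motion, where $u_t=h_{t-}^{-1}\,\D\langle h,w\rangle_t/\D t$. We claim that
\begin{equation}\label{eq:energy}
\tfrac12\hat\EE\int_0^T|u|^2\D t\le-\log\alpha,\qquad\hat\EE\exp\Bigl(\tfrac18\int_0^T|u|^2\D t\Bigr)\le\alpha^{-1/2}.
\end{equation}
Let $u^n=u\one_{|u|\le n}$. The stochastic exponential of $\theta\int u^{n\top}\D w$ has $\PP$-mean one, so
\[
\hat\EE\exp\Bigl(\theta\int_0^Tu^{n\top}\D\hat w+\bigl(\theta-\tfrac12\theta^2\bigr)\int_0^T|u^n|^2\D t\Bigr)\le1/\alpha.
\]
For the first bound, take $\theta=1$ and use Jensen's inequality. For the second, take $\theta=1/2$ and apply the Cauchy--Schwarz inequality together with the stochastic exponential of $-\frac12\int u^{n\top}\D\hat w$. In both cases let $n\to\infty$.

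\emph{Step 2: the extremal solution.} Apply Step 1 to $\pi$ and $E=\{C\le r_*\}$, and call the drift $u^*$. Here $\PP(E)=\alpha$. By Eq.~\eqref{eq:varid}, $h$ is continuous, $h_0=\alpha$, and $y\sigma=-\lambda hu^{*\top}$, where both sides vanish almost everywhere on $\{h=0\}$. Under $\hat\PP$ we have $\D\log h=u^{*\top}\D\hat w+\frac12|u^*|^2\D t$ and $h_T=1$. Therefore
\begin{equation}\label{eq:entropy}
\tfrac12\hat\EE\int_t^T|u^*|^2\D s=-\hat\EE\log h_t=\alpha^{-1}\EE[-h_t\log h_t].
\end{equation}
At $t=0$ this equals $-\log\alpha$. At $t=t_k$ it is at most $K_Nk^{-N}$ for every $N$. Indeed, $-h\log h\le\sqrt{h(1-h)}$, and Lemma~\ref{lem:anti} bounds $\EE[h_{t_k}(1-h_{t_k})]=\|\one_E-h_{t_k}\|_2^2$.

In Lemma~\ref{lem:formula} we have $\EE\int|y\sigma||u|\,\D t=\lambda\alpha\,\hat\EE\int|u^*||u|\,\D t$. H\"older's inequality on each interval $[t_k,t_{k+1})$ then gives
\begin{equation}\label{eq:weighted}
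\EE\bigl[|e_{t_l}||\chi|+y'_{t_l}|\chi'|\bigr]\le\frac Kl\,\bigl\||\chi|+2^l|\chi'|\bigr\|_{\Ll^4(\hat\PP)}.
\end{equation}
To obtain the absolute values, first align $\chi$ with $e_{t_l}$ and take $\chi'\ge0$. By monotone convergence the bound extends to all $\Ff_{t_l}$-measurable $\chi,\chi'$. In particular $e_{t_l}$ and $y'_{t_l}$ vanish on $\{h_{t_l}=0\}$. On $\{h_t>0\}$, the measures $\PP$ and $\hat\PP$ are equivalent on $\Ff_t$.

\emph{Step 3: a competitor.} Suppose that some solution has value-at-risk $\bar r<r_*$. Apply Step 1 to it, with the event that its cost is at most $\bar r$. Under the conditioned measure we obtain a Brownian motion $\bar w$ and processes satisfying
\[
\D\bar x=(B\bar x+\bar b+\sigma\bar u)\,\D t+\sigma\,\D\bar w,\qquad\bar\Gamma_t=\int_0^t(c_1(s,\bar x_s)+\bar c_s)\,\D s+g(\bar x_t),\qquad\bar\Gamma_T\le\bar r.
\]
The pair $(\bar b_t,\bar c_t)$ is moderate and lies in the closed convex hull of $\{(b_0,c_0)(t,a):a\in\Act\}$. The energy $\frac12\int_0^T|\bar u|^2\D t$ has moments of all orders and mean at most $-\log\alpha$.

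Replace $\bar x,\bar b,\bar c,\bar u$ by their predictable projections on the filtration of $\bar w$. Future increments of $\bar w$ are independent of the past, so at each time these projections are the conditional expectations given the whole path of $\bar w$. By linearity and Jensen's inequality, all the properties just listed are preserved. The processes are now nonanticipative functionals of a Brownian motion. We may therefore realize them on the space $(\Omega,\hat\PP)$ of Step 2, with $\bar w=\hat w$.

\emph{Step 4: comparison.} Let $\xi=\bar x-x$, and let $\xi'$ be the difference of the running costs. Under $\hat\PP$ these solve Eq.~\eqref{eq:lin} with zero initial data, $f^i=0$, and
\[
f=\bar b-b_0(t,\pi_t)+\sigma(\bar u-u^*),\qquad f^0\ge\bar c-c_0(t,\pi_t).
\]
The inequality comes from the convexity of $c_1$. Set the forcing to zero on $\{h=0\}$. By (c) and $y'\ge0$, almost everywhere on $\{h>0\}$,
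\[
yf+y'f^0\ge y\sigma(\bar u-u^*)=\lambda h\,u^{*\top}(u^*-\bar u)\ge\tfrac12\lambda h\,(|u^*|^2-|\bar u|^2).
\]
Multiply the forcing by $\one_{|f|+|f^0|\le n}$ and apply Eq.~\eqref{eq:dual} on $[0,t_l]$. As $n\to\infty$, the truncated solutions converge to $(\xi,\xi')$ in all moments under $\hat\PP$. Eq.~\eqref{eq:weighted} lets us pass to the limit, and we get
\[
\Theta_l:=\EE\bigl[e_{t_l}\xi_{t_l}+y'_{t_l}\bigl(\xi'_{t_l}+\nabla g(x_{t_l})\xi_{t_l}\bigr)\bigr]\ge\frac{\lambda\alpha}2\,\hat\EE\int_0^{t_l}(|u^*|^2-|\bar u|^2)\,\D t.
\]
By Eq.~\eqref{eq:entropy} at $t=0$ and the energy bound for $\bar u$, we have $\liminf_l\Theta_l\ge0$.

On the other hand, the convexity of $g$ gives $\xi'+\nabla g(x)\xi\le\bar\Gamma-\Gamma$. Since $y'\ge0$ and $\EE y'_{t_l}=1$,
\[
\Theta_l\le\EE\bigl[|e_{t_l}||\xi_{t_l}|+y'_{t_l}(\bar\Gamma_{t_l}-\bar r)^+\bigr]+\bar r-\EE[y'_{t_l}\Gamma_{t_l}].
\]
We have $(\bar\Gamma_{t_l}-\bar r)^+\le|\bar\Gamma_T-\bar\Gamma_{t_l}|$. The $\Ll^4(\hat\PP)$-norm of the latter is at most $K2^{-l}$, because $\int_{t_l}^T|\bar u|\,\D t\le2^{-l}(\int_0^T|\bar u|^2\D t)^{1/2}$. By Eq.~\eqref{eq:weighted}, the first expectation tends to zero. By (b) and Lemma~\ref{lem:sub}(iii), $\EE[y'_{t_l}\Gamma_{t_l}]\to\langle D,C\rangle\ge\min J=r_*$. Hence $\limsup_l\Theta_l\le\bar r-r_*<0$, a contradiction.
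\end{proof}

\subsection{Proofs for Section 5}

\begin{proof}[Proof of Proposition~\ref{prop:port}]
By Theorem~\ref{thm:main}, $\pi$ is extremal. Since $\nabla H=0$ and $\nabla g=-1$, the process $y+y'$ is a martingale that tends to zero in $\Ll^1$. Thus $y=-y'$ and $z=-z'$. With $a_t=\int a\,\pi_t(\D a)$, Eq.~\eqref{eq:varid} becomes $\lambda\,\D h_t=\sigma_0a_ty'_t\,\D w_t$.

Fix $t<T$. An equivalent change of measure that leaves $\Ff_t$ unaffected can give $w$ the constant drift $\pm n$ on $[t,T]$. Since $b$ and $\sigma$ are bounded and $\sigma\ge\sigma_0a_-$, the conditional probability of $\{C\le r_*\}$ under the new measure tends to one or to zero as $n\to\infty$, according to the sign. By equivalence, $0<h_t<1$ almost surely. On $\{y'_t=0\}$ the nonnegative martingale $y'$ remains at zero, so there $h_t=h_T\in\{0,1\}$. This event is therefore null, and $y'>0$ on $[0,T)$.

The Hamiltonian is
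\[
-y'_t\bigl(r_0+(\mu_0-r_0)a-\tfrac12\sigma_0^2a^2\bigr)-z'_t\sigma_0a,
\]
which is now strictly convex in $a$. By (c), $\pi_t$ is concentrated at its unique minimizer over $\Act$, and this is the stated value.
\end{proof}

\end{document}
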